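# Order-Independent Training of Overparametrized Neural Networks Requires Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

On an overparametrized linear model, stochastic gradient descent (SGD) reaches the minimum norm interpolator in whatever order the examples are revisited. We determine how wide a single hidden layer network must be to inherit this property. For $n$ examples and analytic activations such as tanh, softplus and GELU, the worst-case width is $e^{\Theta(n)}$, even when the neural tangent kernel has constant condition number. Exponential width has appeared before as a sufficient condition, and our main result is that it is necessary. We construct a training set on which, at every width between $n^{10}$ and $e^{cn}$, an adversary who only chooses the next example can change a test prediction by a constant. The run still converges to zero loss. The proof uses the two Lyapunov functions of Satpathi and Srikant (2021): the order keeps the one that normally decays almost constant, so that the other can grow.

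## 1. Introduction

The order in which examples reach a learner is often not random. It may be set by a curriculum, by a stream of recurring tasks, or by an attacker who controls the data loader (Shumailov et al., 2021). For an overparametrized linear model the order has no effect on the final result, provided no example is abandoned. Networks of polynomial width behave like linear models under gradient descent and under SGD with random sampling (Du et al., 2019; Allen-Zhu et al., 2019). Does polynomial width also make them indifferent to the order? We show that it does not.

Our starting point is the analysis of gradient descent by Satpathi and Srikant (2021). They split the distance to the minimum norm solution of the linearized network into a part $V_\parallel$ in the span of the initial gradients and a part $V_\perp$ orthogonal to that span. The first decays quickly. The second can grow only while there is a residual, so it stays small. We use this mechanism in reverse. We build an order under which the residual travels around a loop exponentially many times and hardly shrinks. Each loop moves a typical neuron by about $1/m$, where $m$ is the width, and these displacements add up.

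### 1.1 Related work

- **Implicit regularization under any order:** Azizan and Hassibi (2019) treat linear models and argue heuristically that highly overparametrized nonlinear models behave similarly. Azizan, Lale and Hassibi (2019) prove that SGD ends near the closest interpolator whenever every example is revisited. They assume a one-point convexity condition for each loss term. Our result shows that their conclusion does not follow from polynomial width.
- **Path length and sufficient width:** Orbits of projections onto finitely many affine subspaces are bounded (Aharoni et al., 1984; Meshulam, 1996). For linear subspaces they have finite length (Güntürk and Thao, 2019). The closest work to ours is the preprint [ST]. It obtains a sufficient width for adversarial orders from a path length bound that is exponential in $n$. It also shows that exponential length is unavoidable for general hyperplanes, and that polynomial width suffices for random minibatches. A long path need not harm training, since it may consist of tiny oscillations. We know of no earlier superpolynomial lower bound on the width itself.
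- **Effects of the order:** Shumailov et al. (2021) demonstrate ordering attacks experimentally. Our adversary may repeat examples, as in their replacement attack. The local effect of swapping updates is a Lie bracket (Rukhovich et al., 2025; Sweeney, 2026). Cyclic and random task orders are analyzed by Evron et al. (2022) and Schliserman et al. (2026).
- **Tools:** Products of projections can turn a vector with little loss of norm (Paszkiewicz, 2012; Kopecká and Müller, 2014). Those constructions use arbitrarily small angles, whereas we need constant conditioning. Our construction borrows the idea of zero-voltage switching from power electronics. The $1/m$ rate of kernel change that we exploit is familiar from Huang and Yau (2020), and we control it with the Chen–Fliess expansion (Fliess, 1981).

## 2. Problem Statement and Contribution

The network is
$$f(x,w)=\frac1{\sqrt m}\sum_{k=1}^m a_k\big[\sigma(w_k^\top x)-\sigma(w_k(0)^\top x)\big].$$
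The signs $a_k$ are uniform and stay fixed, and $w_k(0)\sim\mathcal N(0,\kappa^2I_d)$, all independently. The initial output is subtracted, as in Chizat et al. (2019). Given examples $(x_i,y_i)_{i=1}^n$ with residuals $r_i(t)=f(x_i,w(t))-y_i$, SGD on the squared loss is
$$w(t+1)=w(t)+s_t\nabla f(x_{i_t},w(t)),\qquad s_t=-\eta\, r_{i_t}(t).\tag{1}$$

An *order* is a sequence $(i_t)$ in which every index occurs infinitely often. It has *gap* $T$ if any $T$ consecutive steps contain every index. We allow $T=\infty$, which places no restriction. Under every order, SGD with a small step size on the linearized network converges to
$$w_L^*=\arg\min\big\{\|w-w(0)\|:\ \nabla f(x_i,w(0))^\top(w-w(0))=y_i\text{ for all }i\big\}.$$
We ask for which $m$ the iteration (1) ends near $w_L^*$ under every order. Our contributions are as follows.

- We prove that width $e^{\Omega(n)}$ is necessary (Theorem 3). The failure occurs in both the weights and the predictions.
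- For comparison, we prove that width $\mathrm{poly}(n)\min\{T,e^{n}\}^{O(1)}$ is sufficient for well-conditioned data (Theorem 2). Its qualitative content is not new in view of the work above. We include it so that both bounds hold in one model.

Section 3 treats sufficiency and Section 4 treats necessity. Full proofs are in the appendices.

### 2.1 Notation

Let $Y=(y_i)_i$, and let $e_i$ be the standard basis of $\mathbb R^n$. The tangent kernel is $H(w)_{il}=\nabla f(x_i,w)^\top\nabla f(x_l,w)$. We put $H_0=H(w(0))$ and $H=\mathbb E H_0$. The matrix $\nabla f_0$ has columns $\nabla f(x_i,w(0))$, and $P_0$ projects onto their span. Following Satpathi and Srikant (2021), set
$$V_\parallel=\|P_0(w-w_L^*)\|^2,\qquad V_\perp=\|(I-P_0)(w-w_L^*)\|^2.$$
The accumulated steps are $\beta(t)=\sum_{t'<t}s_{t'}e_{i_{t'}}$. For a positive definite matrix, $D(H)=\prod_iH_{ii}/\det H$. Unmarked norms are Euclidean or operator norms.

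### 2.2 Assumptions

- The inputs satisfy $\|x_i\|\le2$, and $H\succeq\lambda I$ with $\lambda>0$.
- The derivative $\sigma'$ is not constant, $\sigma'(0)\neq0$, and $\sigma'$ extends to a bounded holomorphic function on a strip around the real axis.

The second assumption holds for tanh, sigmoid, softplus, GELU, SiLU and sine. We normalize $\sigma'(0)=1$, which only rescales the labels and the step size. Constants $c,C$ may depend on $\sigma$. Note that $\lambda\le C$ and $D(H)\le(C/\lambda)^n$.

## 3. Widths at Which the Order Does Not Matter

### 3.1 Path length of the linear iteration

**Lemma 1.** *Let $\bar H\succeq\bar\lambda I$ with $\bar\lambda>0$, and let $\eta\max_i\bar H_{ii}\le1$. If $r(t+1)=r(t)-\eta r_{i_t}(t)\bar He_{i_t}$ for an order with gap $T\le\infty$, then*
$$\sum_t\eta|r_{i_t}(t)|\le\bar\Gamma\|r(0)\|,\qquad \bar\Gamma=\frac{2n}{\bar\lambda}\min\Big\{T,\sqrt{D(\bar H)}\Big\}.$$

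### 3.2 Bound on $\|w-w_L^*\|$

**Theorem 2.** *Let $\Gamma=\frac n\lambda\min\{T,\sqrt{D(H)}\}$, $\eta\le c$ and $m\ge Cn\Gamma^4(1+\|Y\|^2)\log(2n/\delta)$. With probability at least $1-\delta$, simultaneously for all orders with gap $T$, SGD converges to a point $w(\infty)$ of zero loss and*
$$\|w(\infty)-w_L^*\|\le C\sqrt{\frac n\lambda}\,\frac{\Gamma^2\|Y\|^2}{\sqrt m}.$$

**Proof Idea:** The nonlinearity perturbs each step in proportion to its length, so Lemma 1 survives with a factor of two. A short path keeps $V_\perp$ small, and zero loss makes $V_\parallel$ small.

The same bound holds for predictions, because $f(x,\cdot)$ is $C$-Lipschitz when $\|x\|\le2$. In particular, permuting the data within each epoch ($T\le 2n$) is harmless at polynomial width.

## 4. Widths at Which the Order Matters

**Theorem 3.** *There are $\kappa_0,\eta_0>0$ and an integer $n_0$ with the following property. For each $\kappa\in(0,\kappa_0]$ there are $c,C>0$ such that every sufficiently large multiple $n$ of $n_0$ admits*

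- *a training set of size $n$ in dimension at most $2n$, with $|y_i|\le1$ and $cI\preceq H\preceq CI$, and*
- *a test input $x^\dagger$ with $\|x^\dagger\|\le2$,*

*for which the following holds. Let $0<\eta\le\eta_0$ and $n^{10}\le m\le e^{cn}$. There is a rule that chooses at most $e^{Cn}/\eta$ initial indices, using only the training residuals, and then cycles through the data. With probability at least $0.9$ over initialization, SGD under this rule converges to zero loss, and*
$$\sqrt{V_\perp(\infty)}\ge c\sqrt m,\qquad |f(x^\dagger,w(\infty))-f(x^\dagger,w_L^*)|\ge c.$$

The training set below has $\|Y\|\le C$. So on the same data and at the same widths, Theorem 2 shows that the cyclic order ends within $o(1)$ of $w_L^*$.

**Corollary 4.** *For bounded labels and $cI\preceq H\preceq CI$, with constants as in Theorem 3, the worst-case width beyond which all orders end near $w_L^*$ is $e^{\Theta(n)}$. Moreover, at every sufficiently large width $m$, the failure in Theorem 3 occurs with $O(\log m)$ examples and an order of gap $m^{O(1)}/\eta$.*

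The first claim combines Theorems 2 and 3. For the second, take the least multiple $n$ of $n_0$ with $m\le e^{cn}$.

**Outline of the Proof of Theorem 3:** In the linearized network $V_\parallel=r^\top H_0^{-1}r$, and a step $s$ on example $i$ lowers it by about $2|sr_i|$. Motion is therefore nearly free if an example is used only when its residual is almost zero.

We arrange the examples in levels whose residuals have geometrically decreasing size. Each level steers a residual of the preceding level through zero, which lets that example move in either direction. Each added level multiplies the number of motions by $O(\nu^{-9})$ and the cost of a motion by $\nu^{10}$, for a small constant $\nu$. So the total cost falls exponentially with the number of levels. We use this to take two coordinates of $\beta$ around a square $\Theta(m)$ times. The enclosed area displaces the neurons.

### 4.1 The training set

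Fix a small absolute constant $\nu$ with $1/\nu$ an integer, and let $\rho_j=\nu^{5j}$. Let $\mathsf x,\mathsf y,\mathsf z$ be the coordinate vectors of $\mathbb R^3$, and let $p=\mathsf z/10$.

Let $\mathcal B$ be a finite set of pairwise nonparallel unit vectors in $\mathbb R^3$ that contains $\mathsf x,\mathsf y,\mathsf z$. We require that $\pm\mathcal B$ be a $\nu^{20}$-net of the sphere. We also require that it contain the normalized projection onto the $\mathsf{xy}$-plane of each of its elements other than $\pm\mathsf z$. Put $A=10^4|\mathcal B|$ and $\tau=\nu^{11}/A$.

Examples are indexed by $i=(j,b,q)$, with *level* $j=j(i)\in\{0,\dots,J\}$, $b\in\mathcal B$ and $q=\pm1$. Thus $n=n_0(J+1)$ with $n_0=2|\mathcal B|$. The inputs lie in $(\mathbb R^3)^{J+1}\oplus\mathbb R^n\oplus\mathbb R$ and are
$$x_i=b^{(j)}+q\,p^{(j+1)}+\tau e_i.$$
Here $v^{(j)}$ denotes $v$ placed in the $j$-th copy of $\mathbb R^3$, and $p^{(J+1)}=0$. The last coordinate vector $e_\star$ is unused. We call $(0,\mathsf x,+)$ example 1 and $(0,\mathsf x,-)$ example 2, and we set $x^\dagger=e_1+e_\star$.

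Call a matrix *banded* if its $(i,l)$ entry vanishes whenever $|j(i)-j(l)|\ge2$. The Gram matrix $G=(x_i^\top x_l)$ is banded and satisfies $\tau^2I\preceq G\preceq CI$. Also $G_{ii}\ge1$, and $|G_{il}|\le0.1$ between adjacent levels.

The inverse $G^{-1}$ is banded too. To see this, group the sums $x_{j,b,+}+x_{j,b,-}$ with the differences $x_{j-1,b,+}-x_{j-1,b,-}$. Groups with different $j$ are orthogonal, so $G$ is block diagonal in the basis of sums and differences.

Given a residual vector $r$, let $\alpha=G^{-1}r$, and let $\alpha_{(j)}$ be its block at level $j$. Let $u_j$ be the component of $\sum_i\alpha_ix_i$ in the $j$-th copy of $\mathbb R^3$, with $u_{J+1}=0$. Then
$$r_{j,b,q}=\langle b,u_j\rangle+q\langle p,u_{j+1}\rangle+\tau^2\alpha_{j,b,q},\qquad \alpha^\top G\alpha=\sum_j\|u_j\|^2+\tau^2\|\alpha\|^2.\tag{2}$$
The labels are $Y=-G\alpha(0)$, where $\alpha_{j,\mathsf x,\pm}(0)=\rho_j/2$ for $j\ge1$ and all other entries are zero. So initially $u_0=0$ and $u_j=\rho_j\mathsf x$ for $j\ge 1$.

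### 4.2 An order that circulates the residual

Let $\zeta=2\nu^8\rho_J$.

**Lemma 5.** *There are absolute constants $\nu,\varepsilon,\eta_0>0$ and a rule that selects $i_t$ from the residuals seen so far, such that the following holds for all $J\ge2$ and $\eta\le\eta_0$. Suppose every step before time $t$, on an example $i$ with $s=-\eta r_i$, acts as*
$$r\leftarrow r+s(Ge_i+E),\qquad\|E\|_\infty\le\varepsilon,\qquad E_l=0\text{ if }|j(l)-j(i)|\ge2,\tag{3}$$
*where $E$ may vary arbitrarily from step to step. Suppose also that up to time $t$,*
$$\|\alpha_{(0)}\|_1\le\nu^8,\qquad 0.9\le\|u_1\|/\rho_1\le1.1.\tag{4}$$
*Then the following hold up to and including time $t$.*

1. *We have $|r_i|\le2\rho_{j(i)}$ for all $i$, and $0\le\alpha^\top G\alpha-\|u_1\|^2\le2\nu^{16}$.*
2. *The selected example has $\zeta/6\le|r_i|\le2\zeta$.*
3. *Time is divided into rounds. In each round, the steps at level $0$ raise $\beta_1$ to $\nu^9$, then raise $\beta_2$ to $\nu^9$, then lower $\beta_1$ to $0$, then lower $\beta_2$ to $0$. Each of these four phases is monotone and overshoots by at most $2\eta\zeta$.*
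4. *In each round, complete or not, the steps at level $j$ satisfy $\sum|s|\le4^{-j}/\rho_j$.*

## 5. Conclusions

Polynomial width makes a network behave like its linearization under random and cyclic sampling. For this to hold under every order, exponential width is necessary and sufficient in the worst case. The practical safeguard suggested by Theorem 2 is to limit how long any example can be withheld.

Our lower bound is a worst-case statement. The training set is constructed, the constants are far from practical, and the order adapts to the residuals. The proof does not cover ReLU. We also do not know the required width for randomly drawn inputs.

## Appendix A. Proof of Lemma 1

Write $\bar H_{il}=\langle v_i,v_l\rangle$ and $r_i(t)=\langle v_i,z_t\rangle$, with $v_i,z_t\in\mathbb R^n$. Put $q_t=r_{i_t}(t)$. Then
$$z_{t+1}=z_t-\eta q_tv_{i_t},\qquad\|z_{t+1}\|^2\le\|z_t\|^2-\eta q_t^2,\qquad\|z_0\|\le\|r(0)\|/\sqrt{\bar\lambda}.$$

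**Finite gap.** Take a window of $T$ steps leading from $z\ne0$ to $z'$, and let $S=\sum q_t^2$ over the window. Each index occurs in the window, so $|\langle v_i,z\rangle|\le\sum|q_t|\le\sqrt{TS}$. Hence $\bar\lambda\|z\|^2\le nTS$, and
$$\eta\sum|q_t|\le\eta S\sqrt{T/S}\le2T\sqrt{n/\bar\lambda}\,(\|z\|-\|z'\|).$$
Summing over windows gives the first bound.

**Any order.** Let $\hat v_i=v_i/\|v_i\|$, $\theta_t=\eta\|v_{i_t}\|^2\in[0,1]$, and let $\epsilon_t\in\{\pm1\}$ be a sign of $q_t$. Transposing the recursion gives
$$\sum_{t<t_1}\eta|q_t|\,\|v_{i_t}\|=\langle z_0,y\rangle,$$
where $y$ is obtained from $0$ by applying the maps $y\mapsto y+\theta_t(\epsilon_t-\langle y,\hat v_{i_t}\rangle)\hat v_{i_t}$ for $t=t_1-1,\dots,0$.

Each map is a convex combination of the identity and a projection onto a hyperplane $\langle y,\hat v_i\rangle=\pm1$. So it suffices to bound orbits of exact projections, as in George et al. (2022). We show that they have norm at most $n\sqrt{D(\bar H)}$. Since $\|v_i\|\ge\sqrt{\bar\lambda}$, this proves the lemma.

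Let $y$ be a point of largest norm on a finite orbit. Number the indices used before reaching $y$ by their last use, most recent first. Let $\Pi_k$ project onto $\mathrm{span}(\hat v_1,\dots,\hat v_k)$, and put $h_k=\|\Pi_ky\|$ and $\sin\phi_k=\|(I-\Pi_{k-1})\hat v_k\|$.

Let $y'$ be the point just after the last use of $k$. Then $y-y'$ lies in the range of $\Pi_{k-1}$ and $\|y'\|\le\|y\|$, so $\|\Pi_{k-1}y'\|\le h_{k-1}$. Since $|\langle y',\hat v_k\rangle|=1$,
$$\|(\Pi_k-\Pi_{k-1})y\|=\|(\Pi_k-\Pi_{k-1})y'\|\le\frac{1+h_{k-1}\cos\phi_k}{\sin\phi_k}.$$
Pythagoras and the triangle inequality now give $h_k\le(h_{k-1}+1)/\sin\phi_k$. The product of the $\sin^2\phi_k$ is a principal minor of the Gram matrix of the $\hat v_i$, so it is at least $1/D(\bar H)$. As $y$ lies in the span of the vectors used, $\|y\|\le n\sqrt{D(\bar H)}$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Probability conditions

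By Hoeffding's inequality, $\|H_0-H\|\le\lambda/(4n)$ with probability at least $1-\delta$. On this event $H_0\succeq\lambda I/2$ and $D(H_0)\le2D(H)$. So Lemma 1 applies to $H_0$ with $\bar\Gamma\le6\Gamma$.

### B.2 Convergence of $w$

This step is deterministic. Start from any $\bar w$ with residual $\bar r$, and let $\bar\Gamma$ be the constant of Lemma 1 for $\bar H=H(\bar w)$. We claim that
$$m\ge Cn\bar\Gamma^4\|\bar r\|^2\quad\Longrightarrow\quad\sum_t|s_t|\le Q:=2\bar\Gamma\|\bar r\|.\tag{5}$$

Suppose $\sum_{t'<t}|s_{t'}|\le Q$. Along the polygonal path up to $w(t)$, each neuron has moved by at most $CQ/\sqrt m$. Each $\nabla f(x_i,\cdot)$ has therefore changed by at most $CQ/\sqrt m$. So for $t'<t$,
$$r(t'+1)=r(t')+s_{t'}(\bar He_{i_{t'}}+E_{t'}),\qquad\|E_{t'}\|\le CQ\sqrt{n/m}\le1/(2\bar\Gamma).$$
Thus $r$ is a sum of solutions of the linear iteration, started from $\bar r$ and from the vectors $s_{t'}E_{t'}$. Lemma 1 gives
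$$\sum_{t'\le t}|s_{t'}|\le\bar\Gamma\|\bar r\|+Q/2=Q,$$
which proves (5) by induction. It follows that $w(t)$ converges and $s_t\to0$. Every index recurs, so the limit has zero loss.

### B.3 Bounds on $V_\perp$ and $V_\parallel$

Take $\bar w=w(0)$. The bound on the change of the gradients gives
$$\|w(\infty)-w(0)-\nabla f_0\beta(\infty)\|\le CQ^2/\sqrt m.$$
Since $w_L^*=w(0)+\nabla f_0H_0^{-1}Y$, we get $\sqrt{V_\perp}\le CQ^2/\sqrt m$.

The same bound and zero loss show that each entry of $\nabla f_0^\top(w(\infty)-w(0))-Y$ is at most $CQ^2/\sqrt m$ in absolute value. Hence $\sqrt{V_\parallel}\le C\sqrt{n/\lambda}\,Q^2/\sqrt m$. ∎

## Appendix C. Proof of Lemma 5

In this appendix $O(\cdot)$ hides absolute constants that do not depend on $\nu$. We choose $\nu$ first, and then $\varepsilon$ and $\eta_0\le\nu^{20}$. Define
$$U_j=\frac{u_j}{\rho_j},\qquad S_{j,b}=\frac{\alpha_{j,b,+}+\alpha_{j,b,-}}{\rho_j},\qquad M_{j,b}=\frac{\alpha_{j,b,+}-\alpha_{j,b,-}}{\rho_j}.$$
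For $j\ge1$,
$$U_j=\sum_bS_{j,b}\,b+\nu^{-5}\Big(\sum_bM_{j-1,b}\Big)p.\tag{6}$$
When $E=0$, a step on $i=(j,b,q)$ adds $s$ to $\alpha_i$, adds $sb$ to $u_j$, and adds $sqp$ to $u_{j+1}$ if $j<J$.

Give $b\in\pm\mathcal B$ the weight $\omega(b)=0$ if it lies on a coordinate axis, $1$ if it is any other vector of the $\mathsf{xy}$-plane, and $2$ otherwise. By the choice of $\mathcal B$, every $b$ of positive weight can be written as
$$b=\mu_1b_1+\mu_2b_2,\quad b_1\perp b_2\text{ in }\pm\mathcal B,\quad\mu_1,\mu_2\in[0,1],\quad\omega(b_1)+\omega(b_2)\le\omega(b)-1.\tag{7}$$
Write $[v]$ for an element of $\pm\mathcal B$ nearest to $v/\|v\|$.

### C.1 The rule

A **stroke** $(i,\varsigma,h)$, with $i=(j,b,q)$, is the task of taking steps of sign $\varsigma$ on $i$ until their total size reaches the quota $h\rho_j$. Its *length* is $h$. Its **tilt** at a given time is $\langle\varsigma b,U_j\rangle$. A **move** of length $h$ along $\varsigma b$ consists of the two strokes $((j,b,\pm),\varsigma,h/2)$.

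A round consists of the four strokes at level $0$ described in item 3 of the lemma. Each has length at most $2\nu^9$.

A stroke at level $J$ is carried out by selecting its example repeatedly. A stroke at level $j<J$ is carried out by running one **service** at level $j+1$, defined below. At a specified point of the service the stroke's example $i$ becomes *armed*, and it remains so until its quota is met.

Right after each step at level $j+1$, an armed example at level $j$ is selected once if $-\varsigma r_i\ge\zeta$. This may trigger a step at level $j-1$, and so on. We call such a chain a *cascade*. When it ends, the stroke at level $J$ resumes.

Fix a level $j\ge1$, and write $U=U_j$ and $\hat U=U/\|U\|$. To **travel** to a vector $y$, repeat the following while the angle between $U$ and $y$ exceeds $2\nu^9$. Take a unit vector $v\perp U$ pointing along a shortest arc toward $y$, and move by $\nu^9$ along $[v-\nu^8\hat U]$.

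A service at level $j$ has three parts.

1. **Balance.** Choose $b$ with the largest $|M_{j,b}|$, and let $M$ be the current value of $M_{j,b}$. Travel to $v-\nu^8b$, where $v\perp b$ is a unit vector. Perform the stroke $((j,b,-\mathrm{sign}\,M),+,\min\{|M|,\nu^9\})$.

2. **Unwind.** Skip this part unless some $b\in\mathcal B$ of positive weight has $|S_{j,b}|\ge100$. Otherwise replace that $b$ by $-\mathrm{sign}(S_{j,b})\,b$ and decompose it by (7). Take a unit vector $z\perp b_1,b_2$ and set $b'=[-b-3\nu^8z]$.
   - Travel to $z-\nu^8b$. Repeat $100\nu^{-9}$ times: move by $\nu^9$ along $b$, then by $\nu^9$ along $b'$.
   - Travel to $-z+\nu^8(b_1+b_2)$. Repeat $100\nu^{-9}$ times: move by $\nu^9$ along $-b'$, by $\mu_1\nu^9$ along $-b_1$, and by $\mu_2\nu^9$ along $-b_2$.

3. **Sweep.** Let $\varsigma$ and $q$ belong to the stroke at level $j-1$ that is being served. Travel to $\varsigma q\mathsf z$, arm that stroke's example, and travel to $-\varsigma q\mathsf z$.

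We call the moves above, and the single stroke in Balance, *ordinary*. If $j<J$, each of them is followed by an **exchange**. At the start of an exchange, fix the current $\hat U$ and a unit vector $v\perp U$. Let $\chi=1$ if $\|U_{j+1}\|\ge1$, and $\chi=-1$ otherwise. The exchange consists of two moves of length $\nu^{10}$, along $[v+\chi\nu^6\hat U]$ and $[-v+\chi\nu^6\hat U]$.

Sweep drives the preceding level. Exchanges keep the norm of the next level near one. Balance and Unwind keep $\alpha$ bounded.

### C.2 Invariants and errors

We prove the following together, by induction on time.

- **(a)** $0.9\le\|U_j\|\le1.1$ for $j\ge1$. For all $j$, $\sum_b|M_{j,b}|\le\nu^8$ and $\|\alpha_{(j)}\|_1\le A\rho_j$.
- **(b)** Throughout a stroke, its tilt lies in $[-3\nu^8,-\nu^8/2]$ if it is ordinary, in $\chi\nu^6[0.8,1.2]$ if it belongs to an exchange, and in $[-\nu^8,\nu^8]$ at level $0$.
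- **(c)** Each travel has at most $4\nu^{-9}$ ordinary moves. Hence a service has at most $521\nu^{-9}$ ordinary moves and at most $R=4000\nu^{-9}$ strokes.
- **(d)** Each step has the sign of its stroke and satisfies $\zeta/6\le|r_i|\le2\zeta$. Each finished stroke has met its quota.

Hypothesis (4) supplies the claims about level $0$ and about $\|U_1\|$. Section C.3 derives (d) for the next step from (a) and (b). Sections C.4 and C.5 derive (a) after that step from the invariants at earlier times, and Section C.6 then derives (b) and (c).

There are two sources of error in a service at level $j$.

First, the vectors $G^{-1}E$ perturb $\alpha_{(j-1)}$ and $\alpha_{(j)}$. Since $G^{-1}$ is banded, only steps at levels $j-3,\dots,j+2$ contribute. Each level less than $j$ is inside a single stroke, and each of the levels $j,j+1,j+2$ has at most $R^3$ strokes. So these steps have total size at most $\rho_j$ times a constant depending only on $\nu$.

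Second, each of the at most $R$ strokes overshoots its quota by at most $2\eta\zeta\le\eta\rho_j$.

We choose $\varepsilon$ and $\eta_0$ so small that, over one service, the $\ell_1$ norms of all these errors sum to at most $\nu^{20}\rho_j/|\mathcal B|$. This choice does not depend on $j$ or $J$. By (a), the last term of $r_{j,b,q}$ in (2) is at most $\nu^{20}\rho_j$ in absolute value.

### C.3 Step sizes

At level $J$, (2) and (b) give $-\varsigma r_i\in[\nu^8/3,4\nu^8]\rho_J=[\zeta/6,2\zeta]$.

For a stroke at level $j<J$, put $g=-\varsigma r_i$. By (2) and (b),
$$g/\rho_{j+1}=-\varsigma q\langle p,U_{j+1}\rangle+O(\nu).\tag{8}$$
So $g<0$ when the example is armed. We claim that $g<\zeta$ after every cascade, as long as the example remains armed.

A step at level $j\pm1$ changes $g$ by at most $2\eta\zeta(0.1+\varepsilon)\le\eta\zeta/4$. More distant levels do not affect $g$. If the step at level $j+1$ leaves $g<\zeta$, the cascade stops. Otherwise $i$ is selected with $\zeta\le g\le2\zeta$, and its step lowers $g$ by at least $(1-\varepsilon)\eta\zeta$. This outweighs the step at level $j+1$ and the possible step at level $j-1$, which proves the claim.

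At the end of Sweep, (8) gives $g\ge0.08\rho_{j+1}>\zeta$. So the example is no longer armed, and its quota has been met. This proves (d).

### C.4 Bound on $\|U_{j+1}\|$

Let $1\le j<J$, and consider one stroke at level $j$ of length $h$. It contains one service at level $j+1$. In that service the ordinary strokes have total length $O(1)$ and tilt $O(\nu^8)$. The exchanges have total length $O(\nu)$ and tilt $O(\nu^6)$. Together with the errors and the terms quadratic in the step sizes, they change $\|U_{j+1}\|^2$ by $O(\nu^7)$.

A step at level $j$ changes $\|u_{j+1}\|^2$ by $2sq\langle p,u_{j+1}\rangle+s^2\|p\|^2$. When it is taken, (2) and (d) give
$$q\langle p,u_{j+1}\rangle=-\langle b,u_j\rangle+O(\nu^{13}\rho_j).$$
So the whole stroke changes $\|U_{j+1}\|^2$ by
$$-2\nu^{-10}h\,\theta+O(\nu^7),$$
where $\theta$ is an average of its tilt. For an ordinary stroke this is $O(\nu^7)$. For the four strokes of an exchange the changes sum to a number in $-\chi\nu^6[3.2,4.8]+O(\nu^7)$.

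Hence, from the start of one exchange at level $j$ to the start of the next, $\|U_{j+1}\|^2$ changes by $-\chi$ times a number in $[3\nu^6,5\nu^6]$. All intermediate changes are $O(\nu^6)$. By the choice of $\chi$, we have $\|U_{j+1}\|^2=1+O(\nu^6)$ at all times.

### C.5 Bound on $\alpha_{(j)}$

Let $j\ge1$ and $X=\sum_b|M_{j,b}|$. Up to errors, a complete move leaves every $M_{j,b}$ unchanged, and Balance removes the largest one when $X\le\nu^9$. So a service replaces $X$ by at most
$$(1-1/|\mathcal B|)X+O(\nu^{20}/|\mathcal B|).$$
Thus $X=O(\nu^{20})$ between services and $X\le\nu^9$ within them.

Next let $\Phi=\sum_b\omega(b)|S_{j,b}|$, which is a seminorm of $(S_{j,b})_b$. The travels of a service have total length at most $20$. Together with Balance, the exchanges and the errors, they raise $\Phi$ by at most $41$.

In the two loops of Unwind, the moves along $b'$ and $-b'$ cancel. The remaining moves lower the absolute value of the coefficient of $b$ by $100$, and change those of $b_1$ and $b_2$ by at most $100$ each. By (7), they lower $\Phi$ by at least $100$.

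So $\Phi$ decreases in every service that unwinds. Any other service ends with $\Phi\le200|\mathcal B|+41$. Within a service $\Phi$ rises by at most $1100$. Since $\Phi=0$ initially, $\Phi\le200|\mathcal B|+1141$ always.

By (6), the three coefficients of weight zero have absolute sum at most $\sqrt3(\Phi+2)$. Therefore $\|\alpha_{(j)}\|_1/\rho_j\le3\Phi+5\le A$. This completes (a).

### C.6 Tilts and travel times

Apart from errors and its own steps, $U_j$ is affected only by steps at level $j-1$. These occur only in the second travel of Sweep. Each follows a step at level $j$ and is at most $12$ times as large. So they displace $U_j$ by $O(\nu^9)$ during one move or exchange. Over the whole service they displace it by $O(\nu^4)$, because their quota is at most $2\nu^9\rho_{j-1}$.

It follows that a tilt changes by $O(\nu^9)$ during a move or exchange. In a travel and in Balance, the tilt starts at $-\nu^8\|U\|+O(\nu^9)$. In an exchange it starts at $\chi\nu^6\|U\|+O(\nu^9)$. This proves (b) in these cases.

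Without the steps at level $j-1$, a travel move and its exchange reduce the angle to the target by $\nu^9/\|U\|-O(\nu^{10})\ge0.9\nu^9$. Those steps add $O(\nu^4)$ to the angle in total. So a travel has at most $(\pi+O(\nu^4))/(0.9\nu^9)+1\le4\nu^{-9}$ moves, which is (c).

It remains to treat the loops of Unwind. We have $b'=-b-3\nu^8z+O(\nu^{16})$. So the ordinary moves of one repetition displace $U$ by $\mp3\nu^{17}z+O(\nu^{25})$. An exchange displaces $U$ by $2\chi\nu^{16}\hat U+O(\nu^{22})$, and here $\hat U=\pm z+O(\nu^8)$. Over a whole loop, the drift is therefore $O(\nu^7)$ along $z$ and $O(\nu^{13})$ orthogonal to $z$.

Let $\varrho\in[0.9,1.1]$ be the norm of $U$ when the loop begins. Up to $O(\nu^9)$, the tilts are as follows.

| Direction | $b$ | $b'$ | $-b'$ | $-b_1,\ -b_2$ |
|---|---|---|---|---|
| Tilt | $-\varrho\nu^8$ | $-2\varrho\nu^8$ | $-(3-\mu_1-\mu_2)\varrho\nu^8$ | $-\varrho\nu^8$ |

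Since $1\le\mu_1+\mu_2\le\sqrt2$, all of them lie in the range required by (b). This closes the induction.

### C.7 Putting it all together

Item 1 follows from (2), (4) and (a). Items 2 and 3 follow from (d). A round has at most $4R^j$ strokes at level $j$, each of total size at most $3\nu^9\rho_j$. For $\nu\le1/16000$,
$$12\nu^9R^j\rho_j=12\nu^9(4000\nu)^j/\rho_j\le4^{-j}/\rho_j,$$
which is item 4. ∎

## Appendix D. Proof of Theorem 3

We run the rule of Lemma 5 for $N=\lfloor\vartheta m\rfloor$ rounds and then cycle through the data. Taking $c\le1/n_0$ in the theorem ensures $m\le4^J$ for large $n$.

In this appendix $C$ and $O(\cdot)$ depend only on $\sigma$ and the constants of Lemma 5. We choose $\kappa$ and $\eta_0$ small, then $\vartheta$ small depending on $\kappa$, and then $n$ large.

### D.1 Probability conditions

For $v\in\mathbb R^d$, define
$$\xi_l(v)=\sigma'(v^\top x_l)\,x_l,\qquad F_{il}(v)=G_{il}\,\sigma''(v^\top x_i)\,\sigma'(v^\top x_l)\,x_i,$$
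$$g_{ii'l}(v)=G_{ii'}\,\xi_l(v)^\top\nabla\big[\sigma'(v^\top x_i)\sigma'(v^\top x_{i'})\big],\qquad Z_t(g)=\frac1{\sqrt m}\sum_ka_k\,g(w_k(t)).$$
The field $F_{il}$ vanishes unless $|j(i)-j(l)|\le1$. The function $g_{ii'l}$ vanishes unless $i$ and $i'$ are within two levels of $l$. We consider only such pairs and triples, of which there are $O(1)$ per level.

For a word $I$ of pairs $(i,l)$, let $j(I)$ be the sum of the levels $j(l)$. Let $F_Ig$ be the result of differentiating $g$ successively along the corresponding fields.

All $F_{il}$ and $g_{ii'l}$ are holomorphic and uniformly bounded on a tube $\|\mathrm{Im}\,v\|<h$, with $h$ depending only on $\sigma$. Applying Cauchy's estimate on $|I|$ equally spaced nested tubes gives, on $\mathbb R^d$,
$$|F_Ig_{ii'l}|\le C^{|I|+1}|I|!.\tag{9}$$

The signs $a_k$ are independent of $w(0)$, so $\mathbb E|Z_0(g)|\le\sup|g|$. Also $\sum_{(i,l)}2^{-j(l)}\le C$. Hence, for a small constant $c_*>0$, the random variable
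$$\Xi(g)=\sum_I\frac{c_*^{|I|}\,2^{-j(I)}}{|I|!}\,|Z_0(F_Ig)|$$
has expectation at most $C$ for every $g=g_{ii'l}$. The sum includes the empty word.

For $l$ at levels $0$ and $1$, let $\psi_l(v)=\sigma''(v^\top x_1)\sigma'(v^\top x_l)$. These functions are linearly independent. Indeed, the $x_l$ are linearly independent, $\sigma''\neq0$ almost everywhere, and $\sigma'$ is not constant. Their Gram matrix under $\mathcal N(0,\kappa^2I)$ is thus positive definite, and it does not depend on $J$.

By Gaussian concentration, Markov's inequality and the law of large numbers, the following hold together with probability at least $0.95$.

- **(P1)** $\frac1m\sum_k(w_k(0)^\top x)^2\le4\kappa^2$ for $x=e_1$ and for every $x=x_i$.
- **(P2)** $\Xi(g_{ii'l})\le B_02^{j(l)}$ for all triples, where $B_0=O(1)$.
- **(P3)** The Gram matrix of the $\psi_l$ under the empirical law of the $w_k(0)$ is bounded below by a positive constant depending on $\kappa$. Also $|Z_0(\sigma'(v^\top x_1)\psi_l)|\le C$ for each $l$.

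We assume (P1)–(P3) from now on.

### D.2 The induction

Let $B\ge1$ be the constant fixed in Section D.4, and take $\vartheta\le1/B$. We show that throughout the $N$ rounds, (4) holds together with
$$\max_k\|w_k(t)-w_k(0)\|\le\kappa,\qquad|Z_t(g_{ii'l})|\le B2^{j(l)}.\tag{10}$$
These statements are true at time $0$. Assume them up to time $t$. We derive each of them at time $t$ with a fixed margin. One step changes $\alpha$ and $Z_t$ by $O(\eta)$, and each neuron by $O(m^{-1/2})$. So they then hold at time $t+1$.

We have
$$H(w)_{il}=G_{il}\,\frac1m\sum_k\sigma'(w_k^\top x_i)\sigma'(w_k^\top x_l).$$
By (P1) and (10), $H(w)-G$ is banded with entries $O(\kappa)$. The same is true of $H-G$. So both kernels lie between $\tau^2I/2$ and $CI$.

By Taylor's theorem, a step $s$ on example $l$ produces the changes
$$\Delta r=sH(w)e_l+O(s^2/\sqrt m),\qquad\Delta H(w)_{ii'}=\frac smZ_t(g_{ii'l})+O(s^2/m).\tag{11}$$
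The step moves every neuron along $x_l$. So the first change is supported within one level of $l$, and the second within two. In particular each step satisfies (3), and Lemma 5 applies.

Write $j_t=j(i_t)$. Items 2 and 4 of the lemma and $m\le4^J$ give
$$\sum_t2^{j_t}\rho_{j_t}|s_t|\le2\vartheta m,\qquad\zeta\sum_t|s_t|\le\vartheta,\qquad\sum_ts_t^2\le\vartheta,\tag{12}$$
where the sums run over the steps taken so far. Since $|s_t|\ge\eta\zeta/6$, the $N$ rounds take at most $6/(\eta\zeta^2)\le e^{Cn}/\eta$ steps.

### D.3 Bound on $V_\parallel$

Let $\gamma=H(w)^{-1}r$. The quantity $V=\gamma^\top r$ is the nonlinear counterpart of $V_\parallel$.

A banded matrix with entries $O(\kappa)$ has operator norm $O(\kappa)$, both for $\|\cdot\|_1$ and for the norm $\max_i|z_i|/\rho_{j(i)}$. Since $G^{-1}$ is banded, the Neumann series gives $H(w)^{-1}=G^{-1}+O(\kappa)$ in both norms. By item 1 of Lemma 5,
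$$|\gamma_i|\le C\rho_{j(i)},\qquad|\gamma_i-\alpha_i|\le C\kappa\rho_{j(i)}.\tag{13}$$

Write $\gamma(t+1)=\gamma(t)+s_te_{i_t}+\epsilon_t$. By (11),
$$H(w(t+1))\,\epsilon_t=-\Delta H(w)\,\big(\gamma(t)+s_te_{i_t}\big)+O(s_t^2).$$
With (10) and (13), this gives $\|\epsilon_t\|_1\le C\big(B2^{j_t}\rho_{j_t}|s_t|/m+s_t^2\big)$. By (12),
$$\sum_t\|\epsilon_t\|_1\le CB\vartheta,\qquad\|\gamma(t)-\gamma(0)-\beta(t)\|_1\le CB\vartheta.\tag{14}$$
Since $\alpha_{(0)}(0)=0$, item 3 of Lemma 5 yields
$$\|\alpha_{(0)}\|_1\le3\nu^9+O(\kappa+B\vartheta)\le\nu^8/2.$$

Next, using $\gamma^\top H(w)e_i=r_i$,
$$V(t+1)-V(t)=s_t\big(r_{i_t}(t)+r_{i_t}(t+1)\big)+\epsilon_t^\top r(t+1)+O(s_t^2)=O\big(\zeta|s_t|+\|\epsilon_t\|_1\big).$$
So $V$ changes by $O(B\vartheta)$ in total. Also $|V-\alpha^\top G\alpha|\le C\kappa$ by (13). Item 1 of Lemma 5 now gives
$$\big|\,\|u_1\|^2-\nu^{10}\big|\le2\nu^{16}+O(\kappa+B\vartheta).$$
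As $\rho_1^2=\nu^{10}$, both parts of (4) hold with a margin.

### D.4 Motion of the neurons

By (1) and the definition of $\epsilon_t$,
$$w_k(t)-w_k(0)=\frac{a_k}{\sqrt m}\sum_{t'<t}\sum_i\big(\gamma_i(t'+1)-\gamma_i(t')-\epsilon_{t',i}\big)\,\xi_i(w_k(t')).$$
We sum by parts. The boundary terms and the terms with $\epsilon_{t'}$ are $O(m^{-1/2})$, by (13), (14) and $B\vartheta\le1$. A step $s$ on $l$ changes $\xi_i(w_k)$ by $a_ksF_{il}(w_k)/\sqrt m+O(s^2/m)$. Since $a_k^2=1$, we obtain
$$w_k(t)=w_k(0)+\sum_{t'<t}\sum_{(i,l)}c_{il}(t')\,F_{il}(w_k(t'))+O(m^{-1/2}),\tag{15}$$
where $c_{il}(t)=-\gamma_i(t+1)\,s_t\mathbf 1\{l=i_t\}/m$. The leading term is the same for both signs $a_k$.

By (12) and (13),
$$\sum_t\sum_{(i,l)}2^{j(l)}|c_{il}(t)|\le C_1\vartheta.\tag{16}$$
Hence $\|w_k(t)-w_k(0)\|=O(\vartheta+m^{-1/2})\le\kappa/2$. This is the first part of (10).

For the second part, let $\Psi_t$ be the flow of $\dot v=\sum_{(i,l)}c_{il}(\lfloor t\rfloor)F_{il}(v)$. Each step has $\sum_{(i,l)}|c_{il}|=O(1/m)$. So $\Psi_t(w_k(0))$ satisfies (15) with error $O(1/m)$. The discrete Grönwall inequality and (16) give
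$$\|w_k(t)-\Psi_t(w_k(0))\|=O(m^{-1/2}).$$
Replacing $w_k(t)$ by $\Psi_t(w_k(0))$ therefore changes $Z_t(g_{ii'l})$ by at most a constant $C_2$, which does not depend on $B$.

Iterating the fundamental theorem of calculus gives the Chen–Fliess series
$$g(\Psi_t(v))=\sum_I\mathcal S_I(t)\,(F_Ig)(v),$$
where the $\mathcal S_I$ are the iterated integrals of the $c_{il}$. By (16),
$$\sum_{|I|=\ell}2^{j(I)}|\mathcal S_I|\le(C_1\vartheta)^\ell/\ell!.$$
Together with (9), this shows that the remainder of the series tends to zero for small $\vartheta$. If $C_1\vartheta\le c_*$, it also gives
$$|Z_t(g_{ii'l})|\le\Xi(g_{ii'l})+C_2\le(B_0+C_2)\,2^{j(l)}.$$
This bound holds for all coefficients satisfying (16), so it does not matter that the order depends on the signs. Taking $B=2(B_0+C_2+1)$ closes the induction.

### D.5 Bound on $V_\perp$

Let $t_*$ be the end of round $N$. At that time $H(w)\succeq\tau^2I/2$ and $\|r\|\le C$. The cyclic order has gap $n$, so (5) applies with $\bar\Gamma=O(n^2)$, because $m\ge n^{10}$. Thus SGD converges to zero loss, and each neuron moves by $O(n^2/\sqrt m)=o(1)$ after $t_*$. By (13), each neuron of $w_L^*$ is within $O(m^{-1/2})$ of its initial value.

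Let $d_k=\langle w_k(\infty)-(w_L^*)_k,e_1\rangle$. Among the inputs, only $x_1$ has a component along $e_1$. So (15) and (16) give
$$d_k=\psi(w_k(0))+O(\vartheta^2)+o(1),\qquad\psi=\tau\sum_lG_{1l}\,\bar c_l\,\psi_l,\qquad\bar c_l=\sum_{t<t_*}c_{1l}(t).\tag{17}$$

The coefficient $\bar c_2$ measures the area enclosed by the loops. By (13) and (14), $\gamma_1=\beta_1+O(\kappa+B\vartheta)$. By item 3 of Lemma 5, each round contributes $\nu^{18}+O(\eta+\kappa+B\vartheta)$ to $-m\bar c_2$. Hence $|\bar c_2|\ge\nu^{18}\vartheta/2$.

Let $\mathbf u$ be the vector in weight space with blocks $\mathbf u_k=\psi(w_k(0))e_1$. Since $G_{12}=0.99$, (P3) gives
$$\|\mathbf u\|\ge c_\kappa\vartheta\sqrt m,$$
where $c_\kappa>0$ does not depend on $\vartheta$. For small $\vartheta$ and large $n$, the error in (17) is at most $c_\kappa\vartheta/2$. Therefore
$$\langle\mathbf u,w(\infty)-w_L^*\rangle\ge\tfrac12\|\mathbf u\|^2,\qquad\frac1m\sum_kd_k^2\ge\tfrac14c_\kappa^2\vartheta^2,\qquad|d_k|\le C\vartheta.\tag{18}$$

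Only the first entry of $\nabla f_0^\top\mathbf u$ is nonzero, and it is $O(1)$ by (P3). So $\|P_0\mathbf u\|=O(1)$. Since $\|w(\infty)-w_L^*\|=O(\sqrt m)$, (18) gives
$$\|\mathbf u\|\sqrt{V_\perp(\infty)}\ge\tfrac12\|\mathbf u\|^2-O(\sqrt m).$$
Hence $\sqrt{V_\perp(\infty)}\ge c\sqrt m$.

### D.6 The prediction at $x^\dagger$

The coordinates $z_k=\langle w_k(0),e_\star\rangle$ never change, and they are the same in $w_L^*$. They affect neither the run nor (P1)–(P3). We condition on all the other randomness, so that the $z_k$ are independent $\mathcal N(0,\kappa^2)$ variables.

Let $h_k=\langle(w_L^*)_k,e_1\rangle$. Then
$$f(x^\dagger,w(\infty))-f(x^\dagger,w_L^*)=\frac1{\sqrt m}\sum_ka_k\big[\sigma(h_k+d_k+z_k)-\sigma(h_k+z_k)\big].\tag{19}$$
The summands are independent and uniformly bounded. The $k$-th has variance $d_k^2\,\varphi(h_k,d_k)$, where
$$\varphi(h,\delta)=\mathrm{Var}_z\int_0^1\sigma'(h+u\delta+z)\,du.$$

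By (P1), the fraction of neurons with $|h_k|>M$ is $O(M^{-2})$. By (18), we can therefore choose $M$, independently of $\vartheta$, so that the neurons with $|h_k|\le M$ carry at least half of $\sum_kd_k^2$.

The function $\varphi$ is continuous, and $\varphi(h,0)>0$ for every $h$. So for small $\vartheta$ it is bounded below on the set $|h|\le M$, $|\delta|\le C\vartheta$. The variance of (19) is then at least a positive constant.

By the Berry–Esseen theorem, (19) lies in $[-c,c]$ with probability at most $0.05$, for a small constant $c$ and large $n$. Together with Section D.1, this proves the theorem. ∎
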